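\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,indentfirst}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{stat}[1]{\par\medskip\textbf{#1}: \itshape}{\par\medskip}

\title{On the Structure of Non-uniqueness of Phase Retrieval\\ for Polyhedral Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: We study the non-uniqueness of phase retrieval in dimension $d\ge2$ for finitely supported distributions and for piecewise polynomial functions on finite unions of simplices. The competing solutions are arbitrary compactly supported distributions. We show that, up to translations and constant phase factors, all solutions arise from finitely many of them by the one-dimensional zero flips which underlie the ``oblique tensorization'' of Novikov and Xu. For finite sums of point masses and for piecewise constant functions, these finitely many solutions come from an algebraic factorization and are objects of the same kind. The proofs rest on two theorems on exponential polynomials with real frequencies. The zero set has only finitely many irreducible components other than hyperplanes. It has at most one such component if the exponential polynomial is algebraically irreducible and its coefficients are homogeneous of the same degree.

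\section{Introduction}

Let $f\neq0$ be a compactly supported function or distribution on $\R^d$, and let
\begin{equation}
\hat f(z)=\frac1{(2\pi)^d}\int_{\R^d}e^{iz\cdot x}f(x)\,dx,\qquad z\in\C^d.
\end{equation}
In phase retrieval, which is a basic problem of optics and X-ray imaging, one measures $|\hat f|$ on $\R^d$ and wishes to recover $f$. By a \emph{solution} we mean any compactly supported distribution $g$ such that $|\hat g|=|\hat f|$ on $\R^d$. For $\alpha\in\R$ and $x_0\in\R^d$, the distributions
\begin{equation}\label{shift}
e^{i\alpha}f(x-x_0),
\end{equation}
\begin{equation}\label{refl}
e^{i\alpha}\tilde f(x-x_0),\qquad\text{where }\tilde f(x)=\overline{f(-x)},
\end{equation}
are always solutions. They are said to be associated to $f$.

For $d=1$, the theorem of Walther \cite{Wa} and Hofstetter \cite{Hof} lists all solutions: one replaces any subset of the non-real zeros of $\hat f$ by their conjugates.

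For $d\ge2$, non-associated solutions can exist only if $\hat f$ is reducible as an entire function; see \cite{BN}, \cite{SH}, \cite{St}. This criterion is hard to apply, since little is known about the entire divisors of a given Fourier transform; see, for example, Problem 3 in \cite{Bi}. Accordingly, explicit results usually assume that $g$ belongs to the same narrow class as $f$. In \cite{Ro}, \cite{RS}, \cite{RCLV} both have finite support. In \cite{Bi}, \cite{LLSY} both are indicator functions of convex bodies, and in \cite{XX} both are indicator functions of unions of intervals.

Novikov and Xu \cite{NX1} showed that multidimensional non-uniqueness is abundant, even for strongly disconnected supports. They use two mechanisms. The first is oblique tensorization, in which one-dimensional zeros are flipped in several directions $\omega_1,\dots,\omega_N$. The second goes back to Rosenblatt \cite{Ro} and produces the pairs $Lb$, $L^*b$, where $L$ is a differential operator or, as in \cite{NX2}, a difference operator. These constructions are offered in \cite{NX1} as steps towards a complete description of non-uniqueness, and the lack of a proper multidimensional version of Walther's theorem is pointed out there. This raises the question of what the two mechanisms leave out.

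We study this question for polyhedral objects. They include finite sums of point masses, pixel and voxel images, finite element functions, and indicator functions of polyhedra, which need not be convex or connected. Nothing but compact support is assumed about $g$.

First, we show that oblique tensorization accounts for all but a finite part of the non-uniqueness: up to \eqref{shift}, every solution is obtained from one of finitely many solutions by flips in finitely many explicit directions; see Theorem 3.1.

Second, for point masses, piecewise constant functions and continuous piecewise linear functions, we show that the finite part is given by the second mechanism, applied to a suitable derivative of $f$. Thus, for these objects, the two mechanisms give all solutions; see Theorem 3.2.

Third, we prove the two results on entire functions from which these statements follow; see Theorems 3.3 and 3.4. In particular, for exponential sums with real frequencies, the algebraic factorization of Ritt \cite{Ri1} coincides, apart from hyperplanes, with the decomposition of the zero set into irreducible analytic components.

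Fourth, as an application, we give explicit objects with strongly disconnected support which are determined by $|\hat f|$, up to associated functions, among all compactly supported distributions; see Theorem 3.5.

Classical theorems on exponential polynomials describe an entire function which is already known to be a quotient of exponential polynomials \cite{AG}, \cite{BD}, or to be algebraic over them \cite{Ri2}, \cite{GSW}. Here we deal with arbitrary entire divisors. The closest earlier result of this kind known to us is the irreducibility of sums $f_1(z_1)+\dots+f_n(z_n)$ of non-constant entire functions for $n\ge3$; see \cite{RST}.

\section{Preliminaries}

Throughout, $d\ge2$ and $y=\im z$. The convex hull of a set $A$ is denoted by $\ch A$. We freely use the Paley--Wiener--Schwartz theorem and the fact that an entire quotient of $\hat g$ by a polynomial is the Fourier transform of a distribution supported in $\ch\supp g$; see Section 7.3 of \cite{Ho}.

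\subsection{Components and flips}

For an entire function $F\not\equiv0$, we put $F^*(z)=\overline{F(\bar z)}$. A \emph{component} of $F$ is an irreducible component $W$ of the analytic set $\{F=0\}$, and $\ord_WF$ is the order of vanishing of $F$ along $W$. A component is \emph{flat} if it is of the form
\begin{equation}
H_{\omega,\zeta}=\{z\in\C^d:\ \omega\cdot z=\zeta\},\qquad\omega\in\mathbb S^{d-1},\ \zeta\in\C.
\end{equation}
In $\C^2$, a line always means a complex affine line.

If $g$ is a solution, then $\hat g\hat g^*=\hat f\hat f^*$. Hence, for every irreducible hypersurface $W$ and its complex conjugate $\overline W$,
\begin{equation}\label{ord}
\ord_W\hat g+\ord_{\overline W}\hat g=\ord_W\hat f+\ord_{\overline W}\hat f.
\end{equation}
If the transforms of two solutions have the same orders along all $W$, then their quotient has no zeros, is of exponential type, and has modulus one on $\R^d$. Such solutions therefore differ by a transformation \eqref{shift}.

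\begin{stat}{Lemma 2.1}
Let $g$ be a solution and $\omega\in\mathbb S^{d-1}$. Let $Z$ be a family of non-real numbers in which each $\zeta$ occurs at most $\ord_{H_{\omega,\zeta}}\hat g$ times. Then
\begin{equation}\label{flip}
\hat g(z)\prod_{\zeta\in Z}\frac{1-\omega\cdot z/\bar\zeta}{1-\omega\cdot z/\zeta}
\end{equation}
is the Fourier transform of a solution.
\end{stat}

Indeed, choose a real $a\perp\omega$ such that $\xi\mapsto\hat g(a+\xi\omega)$ is not identically zero. This function is of exponential type and of polynomial growth on $\R$, so $\sum_Z|\im(1/\zeta)|<\infty$, and the product converges. Each partial product gives a solution supported in $\ch\supp g$. These solutions converge as tempered distributions, by dominated convergence.

We call \eqref{flip} an \emph{oblique flip} in the direction $\omega$. The two functions of an oblique tensorization (Theorem 3.1 of \cite{NX1}) differ by oblique flips and a transformation \eqref{shift}.

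\subsection{Exponential polynomials}

Let $\cR$ be the ring of exponential polynomials
\begin{equation}\label{ep}
F(z)=\sum_{\lambda\in\Lambda}p_\lambda(z)e^{i\lambda\cdot z},
\end{equation}
where the set of frequencies $\Lambda\subset\R^d$ is finite and the $p_\lambda$ are non-zero polynomials. Its units are the functions $ce^{i\lambda\cdot z}$, $c\ne0$. We call $F$ \emph{homogeneous} if all $p_\lambda$ are homogeneous of the same degree, and an \emph{exponential sum} if they are constant. Divisors of a homogeneous element are homogeneous.

Let $\Gamma\subset\R^d$ be a subgroup with a finite basis $\gamma_1,\dots,\gamma_N$. The elements with frequencies in $\Gamma$ form a unique factorization domain $\cR_\Gamma=\C[z,X_1^{\pm1},\dots,X_N^{\pm1}]$, where $X_j=e^{i\gamma_j\cdot z}$. Degrees in $z$ and Newton polytopes in $X$ add under multiplication. This has two consequences.

(a) An element $F\in\cR_\Gamma$ is irreducible in $\cR$ if and only if it is irreducible in $\cR_{\Gamma/n}$ for all $n\ge1$.

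(b) If a multiple of $F$ has its frequencies in $\Lambda$, and its degree in $z$ does not exceed that of $F$, then it is a constant multiple of $F$.

\begin{stat}{Theorem 2.2 (Ritt \cite{Ri1}; see also \cite{EP})}
Let $k$ be an algebraically closed field of characteristic zero. Every non-zero element of the group ring $k[\R^d]$ is a finite product of irreducible elements and of elements with collinear frequencies.
\end{stat}

It follows that every non-zero $F\in\cR$ is a finite product of irreducible elements of $\cR$ and of exponential sums with collinear frequencies. To see this, write $F=F_0F_1$ in some $\cR_\Gamma$, where $F_0\in\C[\Gamma]$ is the greatest common divisor of the coefficients of the monomials in $z$. Theorem 2.2 applies to $F_0$. Coprime elements of $\C[\Gamma]$ remain coprime when $\Gamma$ is enlarged. Hence every non-unit divisor of $F_1$ has positive degree in $z$, and $F_1$ is a finite product of irreducible elements, up to a unit.

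The next lemma is a known consequence of the theorem of Ax \cite{Ax}; compare Section 2 of \cite{Ka}.

\begin{stat}{Lemma 2.3}
Let $d=2$, let $F$ be irreducible in $\cR_\Gamma$, and let $W$ be a component of $F$ which is not a line. Then $F$ divides every element of $\cR_\Gamma$ which vanishes on $W$, and $\ord_WF=1$.
\end{stat}

Indeed, the functions $i\gamma_j\cdot z$ on $W$ are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem states that, for $N\ge1$, such functions and their exponentials generate a field of transcendence degree at least $N+1$ over $\C$. Thus, for every $N\geq0$, the prime ideal of elements vanishing on $W$ has height at most one, and so it equals $(F)$. If $\ord_WF>1$, then $\partial_jF=c_jF$ for $j=1,2$ by (b), and $F$ has no zeros.

We also need a uniform version of Puiseux expansions.

\begin{stat}{Lemma 2.4}
Let $k$ be as in Theorem 2.2, let $m\ge1$ and $M>0$, and let $S\subset[0,\infty)$ be finite. There is a finite set $S'\subset[0,M)$ with the following property. If $Q(\xi)$ is a monic polynomial of degree $m$ whose coefficients are $k$-linear combinations of the symbols $T^s$, $s\in S$, then
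\[
Q(\xi)\equiv\prod_{j=1}^m(\xi-\psi_j)\pmod{T^M},
\]
where the $\psi_j$ are $k$-linear combinations of $T^s$, $s\in S'$.
\end{stat}

Indeed, the field of series $\sum a_nT^{s_n}$, where $a_n\in k$, $s_n\in\R$ and $s_n\to+\infty$, is algebraically closed: it is complete, its value group is divisible, and its residue field is $k$. The roots of $Q$ have non-negative exponents, and truncating them proves the assertion for a single $Q$. Now let $V$ be an irreducible subvariety of the affine space of all such $Q$. Apply the assertion to the generic point of $V$, over the algebraic closure of $k(V)$. The finitely many coefficients of the $\psi_j$ can be specialized at each point of a non-empty Zariski open subset of $V$, so one set $S'$ serves this subset. Induction on $\dim V$ completes the proof.

Finally, let $\varphi(\xi)=\sum_{j=1}^nc_je^{i\mu_j\xi}$, where $c_j\ne0$ and $\mu_1<\dots<\mu_n$. The zeros of $\varphi$ lie in a horizontal strip and, counted with multiplicity, satisfy
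\begin{equation}\label{PS}
\Big|\#\{\xi:\ \varphi(\xi)=0,\ a\le\re\xi\le b\}-\frac{(\mu_n-\mu_1)(b-a)}{2\pi}\Big|\le n;
\end{equation}
see Part III, Problem 206.2 of \cite{PS}.

\subsection{Plane sections}

We use the following facts from pluripotential theory; see \cite{Kl}, \cite{LG}. Countable unions of complex submanifolds of positive codimension are pluripolar. A pluripolar subset of $\C^n$ meets $\R^n$ in a set of measure zero. If plurisubharmonic functions are locally uniformly bounded above, then their upper limit agrees, outside a pluripolar set, with its upper regularization. The latter is plurisubharmonic, and is the limit in $L^1_{loc}$ if that limit exists.

\begin{stat}{Lemma 2.5}
Let $F\not\equiv0$ be entire on $\C^d$, $d\ge3$. For almost every real $d\times2$ matrix $A$, the following holds. For each component $W$ of $F$ which is neither a hyperplane nor a cone with vertex $0$, the set $A^{-1}(W)\subset\C^2$ contains a component of $F\circ A$ which is not a line, and different $W$ give different components.
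\end{stat}

To prove this, fix $W$; there are at most countably many choices. The set $I=\{(A,w)\in\C^{d\times2}\times(\C^2\setminus0):Aw\in W\}$ is irreducible of dimension $2d+1$. Let $P$ be a local reduced equation of $W$, and let $h=P\circ A$. Let $I'\subset I$ be the analytic subset on which either $Aw$ is a singular point of $\{F=0\}$, or
\[
h_{11}h_2^2-2h_{12}h_1h_2+h_{22}h_1^2=0\quad\text{at }w,
\]
where the indices denote derivatives. At a generic point $z\in W$, we have $dP(z)z\ne0$, and there is a tangent vector $\tau$ with $d^2P(z)(\tau,\tau)\neq0$. Taking $A=(z,\tau)$ and $w=(1,0)$, we see that $I'\ne I$. Thus $\dim I'\le2d$, and the fibre of $I'$ over $A$ is discrete for all $A$ outside a pluripolar set.

It remains to check that the fibre of $I$ is non-empty. Let $F_{\min}$ be the lowest non-zero homogeneous term of the Taylor series of $F$ at $0$. On the domain $\{F_{\min}\ne0\}$, put $\delta(a)=\inf\{|\xi|:\xi\ne0,\ \xi a\in W\}$. The complement of a hypersurface is locally pseudoconvex, so $-\log\delta$ is plurisubharmonic. It is not identically $-\infty$, since $W$ is not a cone. Hence $\C a$ meets $W\setminus0$ for almost every real $a$, and we take $a$ as the first column of $A$.

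\section{The main results}

\subsection{Description of non-uniqueness}

We call a compactly supported distribution $f$ \emph{polyhedral} if $\cD f$ has finite support for some operator
\begin{equation}
\cD=\partial_{e_1}\cdots\partial_{e_l},\qquad e_j\in\R^d\setminus0,\quad l\ge0.
\end{equation}
Equivalently,
\begin{equation}\label{qf}
F=q\hat f\in\cR,\qquad q(z)=\prod_{j=1}^l(-ie_j\cdot z).
\end{equation}
The frequencies of $F$ are the points of $\supp\cD f$. We call $f$ \emph{homogeneous} if $F$ is homogeneous.

The Fourier transform of the indicator function of a simplex with vertices $v_0,\dots,v_d$ is a constant multiple of
\begin{equation}\label{simplex}
\sum_{j=0}^de^{iv_j\cdot z}\prod_{n\ne j}\big((v_j-v_n)\cdot z\big)^{-1}.
\end{equation}
By a piecewise constant (piecewise polynomial) function we mean a finite sum of such indicator functions with constant (polynomial) coefficients. By \eqref{simplex}, all piecewise polynomial functions are polyhedral, as are all finitely supported distributions. Finite sums of point masses and piecewise constant functions are homogeneous. So are continuous piecewise linear functions, since their derivatives are piecewise constant.

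\begin{stat}{Theorem 3.1}
Let $f\ne0$ be polyhedral, and let $\omega_1,\dots,\omega_N$ be the directions, up to sign, of the segments joining points of $\supp\cD f$. Then:

(i) there are finitely many solutions $g_1,\dots,g_m$ such that a compactly supported distribution is a solution if and only if it is obtained from some $g_k$ by oblique flips in the directions $\omega_1,\dots,\omega_N$ and a transformation \eqref{shift},

(ii) if $\hat f$ vanishes on only finitely many hyperplanes $H_{\omega,\zeta}$ with $\zeta\notin\R$, then there are finitely many solutions modulo associated functions; otherwise there is a continuum of them.
\end{stat}

\begin{stat}{Theorem 3.2}
Let $f\ne0$ be polyhedral and homogeneous. Then the solutions $g_k$ in Theorem 3.1 can be chosen so that:

(i) for some finitely supported distributions $a_k$, $b_k$,
\begin{equation}\label{conv}
\cD f=a_k*b_k,\qquad\cD g_k=\tilde a_k*b_k,
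\end{equation}

(ii) if $f$ is a finite sum of point masses, then so is each $g_k$,

(iii) if $f$ is piecewise constant, then so is each $g_k$.
\end{stat}

Theorems 3.1 and 3.2 are proved in Section 7.

Convolution with $a_k$ is a differential-difference operator $L$, and \eqref{conv} reads $\cD f=Lb_k$, $\cD g_k=L^*b_k$. This is the construction of \cite{Ro}, \cite{NX1}, \cite{NX2}.

Suppose that $\hat f$ vanishes on no $H_{\omega,\zeta}$ with $\zeta\notin\R$. Then no non-trivial oblique flip is possible. In this case, by (ii) and (iii), the modulus $|\hat f|$ alone forces every solution to be a sum of point masses, or piecewise constant, whenever $f$ is.

\begin{stat}{Remark 3.1}
Both mechanisms are needed. Let $d=2$. For $f=\delta_{(0,0)}+2\delta_{(1,0)}$, oblique flips give a continuum of solutions. For $f=a*a$, where $a=\delta_{(0,0)}+\delta_{(1,0)}+\delta_{(0,1)}$, the function $\hat f$ vanishes on no line, but $\tilde a*a$ is a solution which is not associated to $f$.
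\end{stat}

\subsection{Zeros of exponential polynomials}

\begin{stat}{Theorem 3.3}
Let $F\in\cR$, $F\ne0$. Then all but finitely many components of $F$ are hyperplanes $H_{\omega,\zeta}$, where $\omega$ is parallel to the difference of two distinct frequencies of $F$.
\end{stat}

\begin{stat}{Theorem 3.4}
Let $F$ be homogeneous and irreducible in $\cR$. Then $F$ has at most one non-flat component, and vanishes to first order on it.
\end{stat}

Theorem 3.3 is proved in Section 4. Theorem 3.4 is proved in Sections 5 and 6.

\begin{stat}{Remark 3.2}
We do not know whether homogeneity can be dropped in Theorems 3.2 and 3.4. For a general piecewise polynomial $f$, we prove that the list $g_1,\dots,g_m$ is finite, but not that it is given by \eqref{conv}. The finiteness in Theorem 3.3 does not extend to curved boundaries: the transform of the indicator function of a ball vanishes on infinitely many quadrics $z\cdot z=\mathrm{const}$.
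\end{stat}

\subsection{The case of strongly disconnected support}

Let
\begin{equation}\label{disc}
f=\sum_{k=1}^nC_kf_k,\qquad C_k\in\C\setminus0,
\end{equation}
where the $f_k$ have disjoint supports and are all of one of the following kinds: unit point masses; indicator functions of $d$-dimensional simplices; indicator functions of simple polygons in $\R^2$, convex or not. Let $\Lambda=\{\lambda_0,\dots,\lambda_J\}$ be the set of all these points or vertices.

\begin{stat}{Theorem 3.5}
Suppose that $J\ge2$, that the vectors $\lambda_j-\lambda_0$, $1\le j\le J$, are linearly independent over $\mathbb Q$, and that no two segments joining points of $\Lambda$ are parallel. Then, for all $C_k\neq0$, every solution is associated to the distribution $f$ in \eqref{disc}.
\end{stat}

For $J\geq2$, these conditions hold for almost all positions of the points. Theorem 3.5 is proved in Section 8.

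\section{Proof of Theorem 3.3}

The idea is that each component other than a line takes a fixed share of the growth of $F$. We obtain this by using Wronskians, as in the classical theorems of Borel and Cartan, along the component itself.

In Lemmas 4.1 and 4.2, we assume that $d=2$, that $F$ is irreducible in some $\cR_\Gamma$, and that its frequencies are not collinear.

\begin{stat}{Lemma 4.1}
There is $c>0$, depending only on $F$, with the following property. If an entire function $P\not\equiv0$ vanishes on a component $W$ of $F$ which is not a line, then
\[
\liminf_{r\to\infty}r^{-1}\log\max_{|z|\le r}|P|\ge c.
\]
\end{stat}

\emph{Proof.} Replacing $P$ by one of its derivatives, we may assume that $dP\not\equiv0$ on $W$. The vector field $X=(\partial_2P)\partial_1-(\partial_1P)\partial_2$ is tangent to $W$. Let $n=\#\Lambda$ and $\varphi_\lambda=p_\lambda e^{i\lambda\cdot z}$. By Lemma 2.3 and (b), any $n-1$ of the $\varphi_\lambda$ are linearly independent on $W$. Hence the Wronskians
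\[
\Delta_\lambda=\det\big(X^j\varphi_\mu\big)_{0\le j\le n-2,\ \mu\ne\lambda}=M_\lambda\exp\Big(i\sum_{\mu\ne\lambda}\mu\cdot z\Big)
\]
do not vanish identically on $W$. Here $M_\lambda$ is a polynomial in $z$ and in the derivatives of $P$, of degree $m=(n-1)(n-2)/2$ in the latter.

Since $\sum\varphi_\lambda=0$ on $W$, the restriction of $|\Delta_\lambda|$ to $W$ does not depend on $\lambda$. Let $\ch\Lambda$ contain the disc with centre $x_0$ and radius $\rho>0$. On $W$, the function
\[
\psi=\log|M_\lambda|+(\lambda-x_0)\cdot y
\]
does not depend on $\lambda$ either. Choosing $\lambda$ according to $y$, we get
\begin{equation}\label{psi}
\psi\le\max_\lambda\log|M_\lambda|-\rho|y|\quad\text{on }W.
\end{equation}

Suppose that $0<\epsilon<\rho/(2m)$ and that $\log|P|\le\epsilon r$ on $\{|z|\le r+1\}$ for arbitrarily large $r$. By the Cauchy inequalities, $\log|M_\lambda|\le m\epsilon r+O(\log r)$ for $|z|\le r$. On the sphere $|z|=r$, we have $\re(z\cdot z)=r^2-2|y|^2\ge r^2-2r|y|$. So \eqref{psi} gives
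\[
\psi-\frac\rho{2r}\re(z\cdot z)\le m\epsilon r-\frac{\rho r}2+O(\log r)\quad\text{on }W\cap\{|z|=r\}.
\]
The left side is the logarithm of the modulus of an entire function. By the maximum principle, the inequality holds on $W\cap\{|z|\le r\}$. Letting $r\to\infty$, we get $\psi\equiv-\infty$, a contradiction. Thus $c=\rho/(2m)$ has the required property.

\begin{stat}{Lemma 4.2}
Only finitely many components of $F$ are not lines. For none of them is the area of $W\cap\{|z|\le r\}$ equal to $o(r^3)$.
\end{stat}

\emph{Proof.} After a translation, $F(0)\ne0$. By Jensen's formula, $\xi\mapsto F(\xi z)$ has at most $Cr|z|$ zeros in $|\xi|\le r$. For a component $W$, put
\[
P_W(z)=\prod_{\xi z\in W}(1-\xi^{-2}),\qquad\Phi_W(z)=\sum_{\xi z\in W}\log(1+|\xi|^{-2}).
\]
Here and below, intersections with a line are counted with multiplicity. The product and the sum converge locally uniformly. The function $P_W$ is entire and vanishes on $W$, and $P_W(0)=1$. The function $\Phi_W$ is non-negative and plurisubharmonic. In addition,
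\begin{equation}\label{share}
\log|P_W|\le\Phi_W,\qquad\sum_W\Phi_W(z)\le C|z|.
\end{equation}

The maximum of $\Phi_W$ on $|z|\le r/2$ is at most an absolute constant times its mean over $|z|=r$. By Lemma 4.1, if $W$ is not a line, this mean is at least $c'r$ for all large $r$, where $c'>0$ does not depend on $W$. By \eqref{share}, there are at most $C/c'$ such components.

By Crofton's formula, the area of $W\cap\{|z|\le r\}$ is $\pi r^2n(r)$, where $n(r)$ is the mean number of points of this set on a line through $0$. The mean of $\Phi_W$ over $|z|=r$ equals
\[
\int_0^\infty\frac{2r^2n(s)}{s(s^2+r^2)}\,ds,
\]
which is $o(r)$ if $n(r)=o(r)$. This proves the second assertion.

\medskip
We now show that any non-zero $F\in\cR$ has only finitely many components which are not hyperplanes.

For $d=2$, we may assume that $F$ is irreducible in some $\cR_\Gamma$. If its frequencies are not collinear, we use Lemma 4.2. Otherwise, after a rotation and up to a unit, $F$ is a polynomial in $z_2$ with coefficients entire in $z_1$. Over the complement of a discrete set in the $z_1$-plane, its zero set is a finite covering. So it has finitely many components other than lines $z_1=\mathrm{const}$.

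For $d\ge3$, we translate so that $F(0)\ne0$. Then no component is a cone with vertex $0$, and Lemma 2.5 reduces the assertion to the case $d=2$.

Finally, suppose that $F$ vanishes on a hyperplane $a\cdot z=\zeta$, where $a\in\C^d$ is not proportional to a difference of distinct frequencies. On this hyperplane, the functions $e^{i\lambda\cdot z}$ are linearly independent over polynomials. Therefore
\begin{equation}\label{hyp}
\text{all }p_\lambda\text{ vanish on this hyperplane.}
\end{equation}
There are only finitely many such hyperplanes. Theorem 3.3 follows.

\section{Proof of Theorem 3.4 for exponential sums in two variables}

\begin{stat}{Proposition 5.1}
Let $d=2$, and let $F$ be an exponential sum which is irreducible in $\cR$ and whose frequencies are not collinear. Then at most one component of $F$ is not a line.
\end{stat}

Suppose that $W$ and $W'$ are two such components. We shall construct $G\in\cR$ which vanishes on $W'$ but not on $W$. This contradicts Lemma 2.3.

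We compare expansions at the vertices of the polygon $K=\ch\Lambda$. For the whole zero set in one variable, this device is familiar from summation formulas of Poisson type; see, for example, \cite{KS}. Here it is applied to a single component.

\medskip
\textbf{Step 1. A function with poles on $W$.} Fix a unit vector $\omega\in\R^2$ such that the numbers $\omega\cdot\lambda$, $\lambda\in\Lambda$, are distinct. Put
\begin{equation}
u(z)=\sum_{\xi:\ z+\xi\omega\in W}\xi^{-2}.
\end{equation}
By \eqref{PS}, the number of terms with $a\le\re\xi\le a+1$ is bounded uniformly in $a$ and $z$. Hence $u$ is meromorphic on $\C^2$, and
\begin{equation}\label{ubd}
|u(z)|\le C_\delta\quad\text{if }F(z+\xi\omega)\ne0\text{ for }|\xi|<\delta.
\end{equation}
If $P$ is a local reduced equation of $W$, then $u+\partial_\omega^2\log P$ is holomorphic. Since $W$ is not a line, $u$ has a pole of order exactly two along $W$.

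\medskip
\textbf{Step 2. Distributions attached to vertices.} For a vertex $v$ of $K$, let $C_v$ be the cone generated by $K-v$, and let
\[
\Omega_v=\{y\in\R^2:\ (\lambda-v)\cdot y>L\text{ for all }\lambda\in\Lambda\setminus v\}.
\]
For large $L$, the term of frequency $v$ dominates $F$ in the unit neighbourhood of the tube $\R^2+i\Omega_v$. So $u$ is holomorphic and bounded in this tube.

For any bounded holomorphic function $h$ in the tube, define a distribution $\nu_v(h)$ on $\R^2$ by
\begin{equation}
\langle\nu_v(h),\varphi\rangle=\int_{\R^2+iy}h(z)\hat\varphi(-z)\,dz,\qquad\varphi\in C_0^\infty(\R^2),\quad y\in\Omega_v.
\end{equation}
It does not depend on $y$. Multiplication of $h$ by $e^{i\gamma\cdot z}$ translates it by $\gamma$. Letting $y$ tend to infinity in the directions of the cone dual to $C_v$, we see that
\begin{equation}\label{cone}
\supp\nu_v(h)\subset C_v,\qquad\text{where}\quad\bigcap_vC_v=\{0\}.
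\end{equation}
For an edge $e=[v,v']$, oriented counterclockwise, we put $\kappa_e(h)=\nu_{v'}(h)-\nu_v(h)$.

\medskip
\textbf{Step 3. The jump across an edge.} Rotate the coordinates so that $e$ is horizontal and $K$ lies above it. Then
\[
e^{-iv\cdot z}F(z)=F_e(z_1)+\sum_jF_j(z_1)e^{is_jz_2},\qquad s_j>0.
\]
We claim that
\begin{equation}\label{lines}
\supp\kappa_e(u)\text{ lies in a locally finite union of lines }x_2=s,\ s\ge0.
\end{equation}

Take $H$ large. Using \eqref{PS}, cut the strip $|y_1|\le H$ into rectangles $R_k$, $k\in\mathbb Z$, with widths between $1/2$ and $2$, whose boundaries stay at a distance at least $2\delta>0$ from the zeros of $F_e$. The real translates of $F_e$ form a normal family with non-zero limits. By Hurwitz's theorem, $|F_e|$ is therefore bounded below in the $\delta$-neighbourhood of these boundaries.

Thus, for large $Y$, the function $u$ is bounded on $\partial R_k\times\{y_2\ge Y\}$ uniformly in $k$. In addition, $(H,Y)\in\Omega_v$ and $(-H,Y)\in\Omega_{v'}$. For $\varphi=\varphi_1(x_1)\varphi_2(x_2)$ and $\chi(z_1)=\hat\varphi_1(-z_1)$, we get
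\begin{equation}\label{jump}
\langle\kappa_e(u),\varphi\rangle=\sum_k\int_{\R+iY}J_k(z_2)\hat\varphi_2(-z_2)\,dz_2,\qquad J_k(z_2)=\oint_{\partial R_k}u(z)\chi(z_1)\,dz_1.
\end{equation}
In each term, $Y$ can be increased at will.

Let $\xi$ run over the points of $R_k$ such that $(\xi,z_2)\in W$, and let $\chi_1$ be a primitive of $\chi$. Step 1, with $P=\prod(z_1-\xi)$, and the residue theorem give
\begin{equation}\label{res}
\frac{J_k}{2\pi i}=\omega_1^2\sum\chi'(\xi)-2\omega_1\omega_2\,\partial_2\sum\chi(\xi)+\omega_2^2\,\partial_2^2\sum\chi_1(\xi),
\end{equation}
where $\omega_1,\omega_2$ denote the coordinates of $\omega$.

Fix $M>0$ and $k$. As $y_2\to\infty$, the zeros of $F(\cdot,z_2)$ in $R_k$ tend to zeros of $F_e$. Let $\zeta$ be such a zero, of multiplicity $m\le\#\Lambda$. By the Weierstrass preparation theorem, the zeros near $\zeta$ are the roots of a monic polynomial of degree $m$ whose coefficients are convergent power series in the $e^{is_jz_2}$. Truncate these series at the exponent $mM$, and apply Lemma 2.4 with $T^s=e^{isz_2}$ and with $mM$ in place of $M$. A change of size $O(\epsilon^m)$ in the bounded coefficients of a monic polynomial of degree $m$ moves its roots by $O(\epsilon)$. Hence the zeros near $\zeta$ are
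\begin{equation}\label{roots}
\zeta+\psi_j(z_2)+O(e^{-My_2}),\qquad j=1,\dots,m,
\end{equation}
uniformly in $\re z_2$. Here the $\psi_j$ are linear combinations of $e^{isz_2}$, with $s$ in a finite set $S'\subset(0,M)$ which \emph{does not depend on $\zeta$ or $k$}.

For large $y_2$, two different functions $\psi_j$ differ by much more than $e^{-My_2}$. So the zeros \eqref{roots} form separate clusters. By continuity, the number of points of $W$ in each cluster is constant in a half-plane $y_2\ge Y_k$.

Let $n(\zeta)$ be the number of points of $W$ which tend to $\zeta$. Let $S''\subset(0,M)$ be the finite set of those sums of elements of $S'$ which are less than $M$. Substituting \eqref{roots} in \eqref{res}, and using the Cauchy inequalities for the remainders, we obtain
\begin{equation}\label{Jk}
J_k(z_2)=2\pi i\,\omega_1^2\sum_{\zeta\in R_k}n(\zeta)\chi'(\zeta)+\sum_{s\in S''}c_{k,s}e^{isz_2}+O(e^{-My_2}).
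\end{equation}

Now let $\supp\varphi_2\subset(-\infty,M)\setminus(S''\cup\{0\})$. The explicit terms of \eqref{Jk} contribute to \eqref{jump} multiples of $\varphi_2(0)$ and $\varphi_2(s)$, which are zero. The contribution of the remainder tends to zero as $Y\to\infty$. So each term of \eqref{jump} vanishes. Since $M$ is arbitrary, \eqref{lines} is proved.

Put
\[
u_e(z)=\omega_1^2\sum_\zeta n(\zeta)(z_1-\zeta)^{-2}.
\]
The constant term of \eqref{Jk} equals $\oint_{\partial R_k}u_e\chi\,dz_1$. Thus subtracting $u_e$ from $u$ in \eqref{jump} removes the line $x_2=0$ from \eqref{lines}.

\medskip
\textbf{Step 4. The supports are discrete.} Let $\mathcal E$ consist of one edge from each pair of parallel edges of $K$. Let $e\in\mathcal E$, and use the coordinates of Step 3. Since $K$ has two horizontal edges, for large $L$ each $\Omega_v$ lies far to one side of the axis $y_1=0$. Hence $u_e$ is bounded in all the tubes. The distribution $\nu_v(u_e)$ depends only on this side, and it is supported on the line $x_2=0$. The two ends of a non-horizontal edge $e'$ give the same side, so $\kappa_{e'}(u_e)=0$.

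Put $h=u-\sum_{e\in\mathcal E}u_e$. For each edge $e$, the distribution $\kappa_e(h)$ is supported on a locally finite family of lines parallel to $e$. For two parallel edges these families are disjoint: in the coordinates of the edge belonging to $\mathcal E$, one lies in $x_2>0$ and the other in $x_2\le0$.

Let $D$ consist of the origin and of all points which lie on lines of two different families. This set is locally finite. Near a point outside $D$, at most one of the $\kappa_e(h)$ can be non-zero. Since $\sum_e\kappa_e(h)=0$, all of them vanish there. So all $\nu_v(h)$ coincide outside $D$, and \eqref{cone} gives
\begin{equation}\label{discrete}
\supp\nu_v(h)\subset D.
\end{equation}

\medskip
\textbf{Step 5. Conclusion.} Let $E=F\prod_{e\in\mathcal E}F_e$ and $G=E^2h$. The function $G$ is entire. By \eqref{PS}, for each $z$ there is a circle $|\xi|=\rho$, $1\le\rho\le2$, whose distance from the zeros of $\xi\mapsto E(z+\xi\omega)$ is bounded below independently of $z$. On this circle $|h(z+\xi\omega)|\le C$, by \eqref{ubd} and its analog for $u_e$. The maximum principle gives $|G(z)|\le Ce^{C|y|}$.

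Therefore $G$ is the Fourier transform of a compactly supported distribution, namely of $(2\pi)^2\nu_v(G)$. This distribution is a finite linear combination of translates of $\nu_v(h)$. By \eqref{discrete} its support is finite, that is, $G\in\cR$.

At a generic point of $W'$ the function $h$ is holomorphic, so $G$ vanishes on $W'$. Along $W$, the function $h$ has a double pole and $\ord_WE=1$, so $G$ does not vanish identically on $W$. Proposition 5.1 is proved.

\section{Proof of Theorem 3.4 in the general case}

\subsection{Reduction to two variables}

If $\#\Lambda=1$, then $F$ is an irreducible polynomial up to a unit, and the assertion is classical. Let $\#\Lambda\ge2$. Then the $p_\lambda$ have no common factor, so they do not all vanish on a hypersurface. By \eqref{hyp}, every component which is a hyperplane is flat.

No other component $W$ is a cone with vertex $0$. Otherwise, for generic $z\in W$, the numbers $\lambda\cdot z$ would be distinct, and $F(\xi z)\equiv0$ would give $p_\lambda(z)=0$ for all $\lambda$.

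Let $d\ge3$ and $F\in\cR_\Gamma$. For each $n$, the equation $F=0$ defines a reduced irreducible hypersurface in $\mathbb P^{d-1}\times\operatorname{Hom}(\Gamma/n,\C^*)$, which projects dominantly to $\mathbb P^{d-1}$. By Bertini's theorem \cite{Jo}, the preimage of a general projective line is reduced and irreducible. In addition, $\lambda\mapsto A^T\lambda$ is injective on $\Gamma$ for almost every real $d\times2$ matrix $A$. By (a), the homogeneous exponential polynomial $F\circ A$ is irreducible for almost every $A$. In view of Lemma 2.5, it is enough to treat $d=2$.

For $d=2$, the order of vanishing is given by Lemma 2.3. It remains to show that at most one component is not a line.

\subsection{Collinear frequencies}

Let $\cR^1$ be the ring of exponential polynomials in one variable with real frequencies. Results of the following type are due to Ritt \cite{Ri2}; see also \cite{GSW}. We include a proof of the version that we need.

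\begin{stat}{Lemma 6.1}
If an entire function $\varphi$ on $\C$ is a root of a monic polynomial with coefficients in $\cR^1$, then $\varphi$ is an element of $\cR^1$ divided by a polynomial.
\end{stat}

\emph{Proof.} Multiplying $\varphi$ by an exponential, we may assume that the coefficients have non-negative frequencies. The equation gives $|\varphi(z)|\le C(1+|z|)^Ce^{\tau|y|}$ for some $\tau\geq0$. Let $m$ be its degree, and take $M>\tau$.

Apply Lemma 2.4 over the algebraic closure of $\C(z)$, with $T^s=e^{isz}$ and with $mM$ in place of $M$. As in \eqref{roots}, in a half-strip $|\re z|\le1$, $y\ge Y$, the roots form separate clusters, and $\varphi$ stays in one of them. Thus, in this half-strip,
\[
\varphi(z)=\sum_s\alpha_s(z)e^{isz}+O(y^Ce^{-My}),
\]
where the sum is finite and the $\alpha_s$ are algebraic functions.

Let $V$ be the linear span of the functions $\alpha e^{isz}$, where $\alpha$ is any branch of $\alpha_s$. The coefficients of the monic differential operator with kernel $V$ are quotients of Wronskians. They are algebraic and single-valued, hence rational. Clearing denominators, we get an operator $\mathcal L$ with polynomial coefficients and kernel $V$.

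The function $\mathcal L\varphi$ satisfies the same kind of bound as $\varphi$, with the same $\tau$, and $\mathcal L\varphi(iy)=O(y^Ce^{-My})$ as $y\to+\infty$. Since $M>\tau$, the Phragm\'en--Lindel\"of principle gives $\mathcal L\varphi=0$. So $\varphi=\sum\beta_se^{isz}$ with algebraic $\beta_s$. As $\varphi$ is single-valued, the $\beta_s$ are rational. The lemma is proved.

\medskip
Suppose that the frequencies of $F$ are collinear. After a rotation and up to a unit, $F=\sum_{j=0}^ma_j(z_1)z_2^j$, where $a_j\in\cR^1$ and $a_m\ne0$. If $m=0$, all components are lines. Let $m\ge1$. Then $Q=a_m^{m-1}F$ is a monic polynomial in $\xi=a_mz_2$ over $\cR^1$.

Suppose that two components are not lines. The roots belonging to one of them define a proper monic factor of $Q$. Its coefficients are holomorphic in $z_1$ outside a discrete set and are locally bounded, so they are entire. They are also integral over $\cR^1$. By Lemma 6.1, $Q$ is reducible over the field of fractions of $\cR^1$. By Gauss's lemma, $F$ is reducible in $\cR$, a contradiction.

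\subsection{Non-collinear frequencies}

Far out along a real ray, $F$ is close to an exponential sum, and Proposition 5.1 applies. We use this on each ray and then compare different rays. Let $K=\ch\Lambda$. We may assume that the lexicographically smallest frequency is $0$.

\medskip
\textbf{Step 1. A covering of the set of directions.} Let $k=\C(t)$. By Gauss's lemma,
\[
E=\sum_\lambda\frac{p_\lambda(t,1)}{p_0(t,1)}X^\lambda
\]
is irreducible in the group ring $k[\R^2]$. Factor $E$ over the algebraic closure $\bar k$ by Theorem 2.2, normalizing the lowest term of each factor to be $1$. Let $\Gamma$ be generated by the frequencies of all the factors.

The normalized irreducible factors of $E$ in $\bar k[\Gamma]$ are distinct and conjugate over $k$. If their number is $m$, then each has the Newton polygon $K/m$. So there is no non-unit factor with collinear frequencies. Thus $E$ is the product of the $m$ conjugates of an element $G$ which is irreducible in $\bar k[\R^2]$.

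Let $B$ be the connected compact Riemann surface whose function field is generated over $k$ by the coefficients of $G$. Then $t:B\to\mathbb P^1$ has degree $m$. Evaluating the coefficients at $b\in B$ gives an exponential sum $G_b$. An absolutely irreducible polynomial over this function field stays irreducible at all but finitely many $b$ (the Bertini--Noether theorem). So, by (a), $G_b$ is irreducible in $\cR$ for all but countably many $b$.

Put $a(b)=(t(b),1)$ and $\cG(b,\xi)=G_b(\xi a(b))$. By homogeneity,
\begin{equation}\label{norm}
F(\xi a)=p_0(\xi a)\prod_{b:\ a(b)=a}\cG(b,\xi).
\end{equation}
Remove finitely many fibres of $t$ so that, on the remaining connected surface $B_0$, the following holds: $t$ is finite and unramified; $p_0(a(b))$ and the coefficients of $G_b$ are finite and non-zero; the order of $\cG(b,\cdot)$ at $\xi=0$ is constant.

The map $(b,\xi)\mapsto\xi a(b)$ is locally biholomorphic on $B_0\times\C^*$. For a component $W$ of $F$, let $\widetilde W$ be the union of those components of $\{\cG=0,\ \xi\ne0\}$ which are mapped into $W$. It is a closed analytic subset of $B_0\times\C$. Let $n_W(b,r)$ be the number of points $(b,\xi)\in\widetilde W$ with $|\xi|\le r$. By Jensen's formula,
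\begin{equation}\label{count}
n_W(b,r)\le Cr\quad\text{for }r>0,\text{ locally uniformly in }b\in B_0.
\end{equation}

We call $b$ \emph{real} if $t(b)\in\R$. For such $b$, let $\ell(b)$ be the length of the interval $\{a(b)\cdot x:x\in K/m\}$.

\medskip
\textbf{Step 2. One component takes almost all zeros on a ray.}

\begin{stat}{Lemma 6.2}
For all but countably many real $b\in B_0$ and for each sign $\pm$, there is a component $W_\pm(b)$ of $F$ with the following property. The number of points $(b,\xi)\in\widetilde W$ with $0\le\pm\re\xi\le r$ is $\ell(b)r/(2\pi)+o(r)$ for $W=W_\pm(b)$, and is $o(r)$ for every other component $W$.
\end{stat}

\emph{Proof.} Fix a real $b$ such that $G_b$ is irreducible and $a\cdot\gamma\ne0$ for $\gamma\in\Gamma\setminus0$, where $a=a(b)$. We treat the sign $+$; the other sign is treated in the same way.

Let $\T=\operatorname{Hom}(\Gamma,\mathbb S^1)$. For $\theta\in\T$, let $G^\theta$ be obtained from $G_b$ by multiplying the coefficient of each frequency $\gamma$ by $\theta(\gamma)$. Since $\theta$ extends to a character of the abstract group $\R^2$, all $G^\theta$ are irreducible. By Weyl's theorem, the curve $\theta_s(\gamma)=e^{isa\cdot\gamma}$ is equidistributed in $\T$.

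Let $H_s(w)$ be the function $\cG$ near the point $(b,s)$, written in the local coordinate $w=z-sa$. As $s\to+\infty$,
\begin{equation}\label{approx}
H_s-G^{\theta_s}\to0\quad\text{locally uniformly on }\C^2.
\end{equation}

We first show that, for almost all $\theta$, the sum $G^\theta$ vanishes on no line. By \eqref{hyp}, such a line has the form $\gamma\cdot w=\zeta$, where $\gamma$ is a difference of frequencies. Let $\Gamma_0=\Gamma\cap\R\gamma$. Write $G_b=\sum_je^{i\mu_j\cdot w}G_{(j)}$, where $G_{(j)}\in\C[\Gamma_0]$ and the $\mu_j$ are distinct modulo $\Gamma_0$. The $G_{(j)}$ are coprime, because $G_b$ is irreducible and its frequencies are not collinear. So their common zero set $V\subset\operatorname{Hom}(\Gamma_0,\C^*)$ has codimension at least two. If $G^\theta$ vanishes on the line, then $\theta|_{\Gamma_0}$ lies in the product of $V$ and a fixed complex one-parameter subgroup. This product is pluripolar, which proves the assertion.

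For such a $\theta$, the zero set of $G^\theta$ is non-empty and contains a regular point of non-zero curvature. The real translates of any $G^{\theta'}$ are dense in the family, so every $G^{\theta'}$ has such a point. By Proposition 5.1, every $G^\theta$ therefore has exactly one component $Z_\theta$ which is not a line. Call a point of $Z_\theta$ \emph{good} if $dG^\theta\ne0$ there. By Lemma 2.3, the good points form a connected set with discrete complement in $Z_\theta$.

Let $s_n\to\infty$ and $\theta_{s_n}\to\theta$. By \eqref{approx}, near a good point of $Z_\theta$ the zero set of $H_{s_n}$ is a smooth disc for large $n$. This disc determines a component of $F$. Joining two good points by a path of good points, we see that
\begin{equation}\label{same}
\text{any two good points determine the same component for all large }n.
\end{equation}

For each $\theta$, choose a good point of non-zero curvature, a small bidisc around it, and a closed neighbourhood $U$ of $\theta$. We choose them so that, for $\theta'\in U$, the zero set of $G^{\theta'}$ in this bidisc is one smooth disc of non-zero curvature. The same is then true for $H_s$, if $s$ is large and $\theta_s\in U$. The interiors of finitely many sets $U$ cover $\T$. By \eqref{same} and compactness, for large $s$ all those which contain $\theta_s$ determine the same component of $F$. This component is locally constant in $s$, hence constant. Denote it by $W_+(b)$. It is not a line, and it is the component occurring in \eqref{same}.

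The zeros of $\cG(b,\cdot)$ lie in a strip $|\im\xi|\le C$. Let $\Theta$ be the set of $\theta$ for which $G^\theta$ vanishes on a line meeting $\{\xi a:|\xi|\le C+1\}$. It is closed and of measure zero. Let $\Theta'$ be an open neighbourhood of $\Theta$. We claim that, if $s$ is large and $\theta_s\notin\Theta'$, then the curve $\{\cG=0\}$ coincides with the lift of $W_+(b)$ near each of its points $(b,\xi)$ with $|\re\xi-s|\le1$.

Suppose not. Then there are $s_n\to\infty$ with $\theta_{s_n}\to\theta\notin\Theta$, and zeros $w_n\to w$ of $H_{s_n}$, with $w\in\{\xi a:|\xi|\le C+1\}$, which lie on lifts of components other than $W_+(b)$. All zeros of $G^\theta$ on a small sphere around $w$ are good. A ball contains no compact analytic curve, so these lifts meet the sphere. A subsequence of the intersection points converges to a good point. This contradicts \eqref{same}, and the claim follows.

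By \eqref{PS} and equidistribution, the zeros not covered by the claim have upper density at most a constant times the measure of the closure of $\Theta'$. This measure can be made arbitrarily small. At the other zeros, $\cG$ is a reduced equation of the lift of $W_+(b)$, by \eqref{norm} and Lemma 2.3. The lemma now follows from \eqref{PS}.

\medskip
\textbf{Step 3. At most two components are not lines.} Let $W$ be a component which is not a line. We show that
\begin{equation}\label{polar}
\{b\in B_0:\ n_W(b,r)=o(r)\}\quad\text{is a polar set.}
\end{equation}
We follow the standard argument for Lelong's circled indicator; see \cite{LG}. The function
\[
\Psi(b,\xi)=\sum_{(b,\xi')\in\widetilde W}\log^+|\xi/\xi'|
\]
is plurisubharmonic on $B_0\times\C$, and $\Psi\le C|\xi|$ locally in $b$ by \eqref{count}. Let $\sigma(b)=\limsup_{r\to\infty}\Psi(b,r)/r$, and let $\sigma^*$ be its upper regularization. Then $\sigma=\sigma^*$ outside a polar set. The function $|\xi|\sigma^*(b)$ is plurisubharmonic, so $\log\sigma^*$ is subharmonic or identically $-\infty$.

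If \eqref{polar} fails, then $\sigma^*$ vanishes on a non-polar set. Since $B_0$ is connected, $\sigma\equiv0$. By \eqref{norm}, the set $W\cap\{|z|\le r\}$ then has $o(r)$ points on almost every line through $0$. For $|a|=1$ and $r\ge1$, Jensen's formula bounds the number of these points on $\C a$ by $C(r+|\log|F_{\min}(a)||)$, where $F_{\min}$ is as in Section 2.3. This bound is integrable in $a$. By dominated convergence and Crofton's formula, the area of $W\cap\{|z|\le r\}$ is $o(r^3)$. This contradicts Lemma 4.2 and proves \eqref{polar}.

Polar sets have zero length. So, by Lemma 6.2, for almost every real $b$, each component which is not a line equals $W_+(b)$ or $W_-(b)$.

\medskip
\textbf{Step 4. There cannot be two.} Suppose that there are two such components, and let $W$ be one of them. For almost every real $b$, it equals exactly one of $W_+(b)$, $W_-(b)$. By Lemma 6.2,
\begin{equation}\label{lind}
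\sum_{(b,\xi')\in\widetilde W,\ |\xi'|\le r}\frac1{\xi'}=\pm\frac{\ell(b)}{2\pi}\log r+o(\log r),
\end{equation}
where the sign may depend on $b$. Put
\[
P(b,\xi)=\prod_{(b,\xi')\in\widetilde W}\Big(1-\frac\xi{\xi'}\Big)e^{\xi/\xi'},\qquad\psi_r(b,\xi)=\frac{\log|P(b,r\xi)|}{r\log r}.
\]
By \eqref{count}, $P$ is holomorphic on $B_0\times\C$, and the $\psi_r$, $r\ge2$, are locally uniformly bounded above. Their means over circles $|\xi|=\mathrm{const}$ are non-negative, since $P(b,0)=1$. Also, locally in $b$,
\[
\psi_r(b,\xi)+\psi_r(b,-\xi)\le C|\xi|/\log r.
\]
Hence, along some sequence $r\to\infty$, they converge in $L^1_{loc}$ to a plurisubharmonic function $\psi$ such that $\psi(b,\xi)+\psi(b,-\xi)=0$. In particular, $\psi$ is pluriharmonic.

For real $b$, the points $\xi'$ lie in a horizontal strip. So, for non-real $\xi$,
\[
\log|P(b,r\xi)|=\re\Big(r\xi\sum_{|\xi'|\le r}\frac1{\xi'}\Big)+O(r).
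\]
The upper limit of our sequence equals $\psi$ outside a pluripolar set. By \eqref{lind} and the continuity of $\psi$, for almost every real $b$ we have $\psi(b,\xi)=\pm\ell(b)\re\xi/(2\pi)$ for all $\xi$. Therefore the holomorphic function $h(b)=4\pi\,\partial_\xi\psi(b,0)$ satisfies $h^2=\ell^2$ at almost all real points of $B_0$.

On some real arc, $\ell(b)=a(b)\cdot x_0$ with a fixed $x_0\in\R^2$. By analytic continuation, $h(b)^2=(a(b)\cdot x_0)^2$ on all of $B_0$. So, for every $a\in\R^2$, the interval $\{a\cdot x:x\in K/m\}$ has length $|a\cdot x_0|$. For non-zero $a\perp x_0$ this is impossible, because $K$ has interior points. This completes the proof of Theorem 3.4.

\section{Proofs of Theorems 3.1 and 3.2}

Let $F=q\hat f$ be as in \eqref{qf}. Call an irreducible hypersurface \emph{exceptional} if it is not of the form $H_{\omega_j,\zeta}$. By Theorem 3.3, $\hat f$ has finitely many exceptional components. By \eqref{ord}, as $g$ runs over all solutions, there are only finitely many possibilities for the collection of the orders of $\hat g$ along exceptional hypersurfaces. Choose one solution $g_k$ for each possibility that occurs.

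Let $g$ be a solution with the same exceptional orders as $g_k$. Put
\[
n_j(\zeta)=\ord_{H_{\omega_j,\zeta}}\hat g_k-\ord_{H_{\omega_j,\zeta}}\hat g.
\]
By \eqref{ord}, $n_j(\bar\zeta)=-n_j(\zeta)$. For $j=1,\dots,N$ in turn, apply to $g_k$ the flip \eqref{flip} in the direction $\omega_j$, taking each $\zeta$ with multiplicity $\max(n_j(\zeta),0)$. The transform of the resulting solution has the same orders as $\hat g$ along all hypersurfaces. So this solution differs from $g$ by a transformation \eqref{shift}. Together with Lemma 2.1, this proves item (i) of Theorem 3.1.

If $\hat f$ vanishes on only finitely many $H_{\omega,\zeta}$ with $\zeta\notin\R$, then \eqref{ord} leaves finitely many possibilities for all the orders of $\hat g$. Otherwise, infinitely many of these hyperplanes have the same $\omega$ and the same sign of $\im\zeta$. Flipping different subsets of them gives a continuum of solutions with different zero divisors, whereas a class of associated functions has at most two zero divisors. This proves item (ii) of Theorem 3.1.

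Now let $f$ be homogeneous. Write $F$ as a product of homogeneous irreducible elements and of exponential sums with collinear frequencies. The latter have only flat components. By Theorem 3.4, for a non-flat $W$, exactly $\ord_W\hat f$ of the irreducible factors vanish on $W$, and they have no other non-flat component.

Let $g$ be a solution. For each non-flat $W$ with $\ord_W\hat f>\ord_W\hat g$, select $\ord_W\hat f-\ord_W\hat g$ of these factors. Let $F_1$ be the product of all selected factors, and write $F=F_1F_2$. The components of $q$ are invariant under conjugation, so $F_1^*F_2/q$ is entire. It is the Fourier transform of a solution $g'$.

By \eqref{ord}, $\hat g'$ and $\hat g$ have the same orders along all non-flat hypersurfaces. By \eqref{hyp} and homogeneity, an exceptional flat component of $F$ passes through $0$. It is then invariant under conjugation, and by \eqref{ord} all solutions have the same order along it. Thus $g'$ has the same exceptional orders as $g$, and we may choose all $g_k$ in the form
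\begin{equation}\label{gk}
q\hat f=F_1F_2,\qquad q\hat g_k=F_1^*F_2,\qquad F_1,F_2\in\cR.
\end{equation}
This is \eqref{conv}, and item (i) of Theorem 3.2 is proved.

Let $f$ be a finite sum of point masses. Then we factor $q$ and the exponential sum $\hat f$ separately, and $F_1$ divides $\hat f$. So $\hat g_k=F_1^*(\hat f/F_1)$ is an exponential sum. This proves item (ii).

Let $f$ be piecewise constant. Adding factors to $\cD$ and changing signs, we may assume that $e_1,\dots,e_l$ span $\R^d$ and lie in an open half-space. By \eqref{simplex}, the coefficients of $F$, and hence those of $F_1^*F_2$, are homogeneous of degree $l-d$. So $\cD g_k$ is a finite sum of derivatives of order $l-d$ of point masses.

The convolution of the Lebesgue measures on the half-lines $\R_+e_j$, suitably normalized, is a fundamental solution of $\cD$. Outside a finite union of hyperplanes, it is locally a polynomial of degree $l-d$. Convolving it with $\cD g_k$, we find that $g_k$ is locally constant outside a finite union of hyperplanes. In addition, $g_k$ has compact support, and $g_k\in L^2$ by Plancherel's theorem. So $g_k$ is piecewise constant, which proves item (iii).

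\section{Proof of Theorem 3.5}

We have $\hat f=\sum_{j=0}^Jc_je^{i\lambda_j\cdot z}/q_j(z)$, where $c_j\ne0$ and each $q_j$ is a product of the same number of real linear forms. For point masses, $q_j=1$. For simplices, this is \eqref{simplex}. For polygons it follows from Green's formula, since adjacent sides are not parallel.

Let $q_*$ be the least common multiple of the $q_j$. Then $G=q_*\hat f=\sum p_je^{i\lambda_j\cdot z}$ is homogeneous, and the $p_j$ have no common factor. Let $\Gamma$ be the group with basis $\lambda_j-\lambda_0$, $1\le j\le J$. In $\cR_{\Gamma/n}$, we have
\[
e^{-i\lambda_0\cdot z}G=p_0+p_1X_1^n+\dots+p_JX_J^n.
\]
Since $J\ge2$, this polynomial is irreducible over $\C(z)$, by Eisenstein's criterion. By Gauss's lemma and (a), $G$ is irreducible in $\cR$. By Theorem 3.4, $\hat f$ has at most one non-flat component, and its order there is one.

Suppose that $G$ vanishes on $H_{\omega,\zeta}$. Group the frequencies lying on the same line parallel to $\omega$. The sum of the terms in each group vanishes on $H_{\omega,\zeta}$. By the assumption on segments, some group consists of a single $\lambda_j$. So the homogeneous polynomial $p_j$ vanishes on $H_{\omega,\zeta}$, and $\zeta=0$.

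Thus all flat components of $\hat f$ are invariant under conjugation. By \eqref{ord}, the transform of any solution has the same orders either as $\hat f$ or as $\hat f^*$. The solution is therefore of the form \eqref{shift} or \eqref{refl}, and Theorem 3.5 follows.

\begin{thebibliography}{99}
\bibitem{AG} V. Avanissian, R. Gay, ``Sur une transformation des fonctionnelles analytiques et ses applications aux fonctions enti\`eres de plusieurs variables'', Bull. Soc. Math. France, 103, 341--384 (1975)
\bibitem{Ax} J. Ax, ``On Schanuel's conjectures'', Ann. of Math., 93, 252--268 (1971)
\bibitem{BN} R. Barakat, G. Newsam, ``Necessary conditions for a unique solution to two-dimensional phase recovery'', J. Math. Phys., 25, 3190--3193 (1984)
\bibitem{BD} C. A. Berenstein, M. A. Dostal, ``The Ritt theorem in several variables'', Ark. Mat., 12, 267--280 (1974)
\bibitem{Bi} G. Bianchi, ``The covariogram and Fourier--Laplace transform in $\C^n$'', Proc. London Math. Soc., 113, 1--23 (2016)
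\bibitem{EP} G. R. Everest, A. J. van der Poorten, ``Factorisation in the ring of exponential polynomials'', Proc. Amer. Math. Soc., 125, 1293--1298 (1997)
\bibitem{GSW} J. Guo, C.-L. Sun, J. T.-Y. Wang, ``A truncated second main theorem for algebraic tori with moving targets and applications'', J. London Math. Soc., 106 (2022)
\bibitem{Hof} E. M. Hofstetter, ``Construction of time-limited functions with specified autocorrelation functions'', IEEE Trans. Inf. Theory, 10, 119--126 (1964)
\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer (1983)
\bibitem{Jo} J.-P. Jouanolou, Th\'eor\`emes de Bertini et applications, Birkh\"auser (1983)
\bibitem{Ka} B. Kazarnovskii, ``On the exponential algebraic geometry'', arXiv:2406.17203 (2024)
\bibitem{Kl} M. Klimek, Pluripotential Theory, Oxford University Press (1991)
\bibitem{KS} P. Kurasov, P. Sarnak, ``Stable polynomials and crystalline measures'', J. Math. Phys., 61, 083501 (2020)
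\bibitem{LG} P. Lelong, L. Gruman, Entire Functions of Several Complex Variables, Springer (1986)
\bibitem{LLSY} Y. Liu, X. Lu, Q. Sun, K. Yang, ``A solution to the covariogram problem in $\R^3$'', arXiv:2612.06120 (2026)
\bibitem{NX1} R. G. Novikov, T. Xu, ``On non-uniqueness of phase retrieval in multidimensions'', J. Fourier Anal. Appl., 32, 26 (2026); arXiv:2407.05030
\bibitem{NX2} R. G. Novikov, T. Xu, ``On phase retrieval for continuous and discrete Fourier transforms'', arXiv:2604.25662 (2026)
\bibitem{PS} G. P\'olya, G. Szeg\H{o}, Problems and Theorems in Analysis I, Springer (1972)
\bibitem{RCLV} J. Ranieri, A. Chebira, Y. M. Lu, M. Vetterli, ``Phase retrieval for sparse signals: uniqueness conditions'', arXiv:1308.3058 (2013)
\bibitem{Ri1} J. F. Ritt, ``A factorization theory for functions $\sum_{i=1}^na_ie^{\alpha_ix}$'', Trans. Amer. Math. Soc., 29, 584--596 (1927)
\bibitem{Ri2} J. F. Ritt, ``Algebraic combinations of exponentials'', Trans. Amer. Math. Soc., 31, 654--679 (1929)
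\bibitem{Ro} J. Rosenblatt, ``Phase retrieval'', Comm. Math. Phys., 95, 317--343 (1984)
\bibitem{RS} J. Rosenblatt, P. D. Seymour, ``The structure of homometric sets'', SIAM J. Algebraic Discrete Methods, 3, 343--350 (1982)
\bibitem{RST} L. A. Rubel, W. A. Squires, B. A. Taylor, ``Irreducibility of certain entire functions with applications to harmonic analysis'', Ann. of Math., 108, 553--567 (1978)
\bibitem{SH} J. L. C. Sanz, T. S. Huang, ``Unique reconstruction of a band-limited multidimensional signal from its phase or magnitude'', J. Opt. Soc. Am., 73, 1446--1450 (1983)
\bibitem{St} I. S. Stefanescu, ``On the phase retrieval problem in two dimensions'', J. Math. Phys., 26, 2141--2160 (1985)
\bibitem{Wa} A. Walther, ``The question of phase retrieval in optics'', Optica Acta, 10, 41--49 (1963)
\bibitem{XX} Y. Xia, Z. Xu, ``Fourier phase retrieval for finite unions of intervals'', arXiv:2606.19855 (2026)
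\end{thebibliography}

\end{document}
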